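# Recovering the Source Domains of Spatio-Temporal Monge Alignment from their Wasserstein Barycenter

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatio-Temporal Monge Alignment (`STMA`) adapts a predictor to new multivariate signals without access to the source data. In their place, it releases the Wasserstein barycenter of the source cross-power spectral densities (cross-PSDs) at $f$ frequencies, where $f$ is the filter size. In this work, we ask whether the individual sources can be recovered from this single average. For $n_d$ generic moving-average or autoregressive sources of order $q$, we find a threshold near $f=2qn_d$, whatever the number of channels. If $f<n_d(2q+1)$, no source is determined. If $f\ge 2n_d(q+2)-2$, the barycenter determines the cross-PSD of every source, up to relabeling. This holds for the exact barycenter and for the one-step approximation used in practice. The recovery is stable: from a Welch-estimated barycenter, moving-average sources are recovered at the rate $\mathcal O(n_\ell^{-1/2})$, with $n_\ell$ the signal length. The stability constant grows at least exponentially with $n_d$, and this order is attained.

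## 1 Introduction

Test-time Domain Adaptation (DA) adapts a predictor to a new domain when the training data can no longer be used [15]. In clinical applications, a common reason for this restriction is privacy. It is then natural to ask what the statistics shipped with the predictor reveal about the sources.

**Test-time DA with a barycenter.** Gnassounou et al. [12] introduced `STMA`, together with temporal and spatial special cases, `TMA` and `SMA`. Their method extends [11] and underlies the normalization layer of [13]. Each source domain, typically one subject, is summarized by its cross-PSD. These spectra are averaged into a Wasserstein barycenter, onto which new signals are later filtered. The authors name privacy as a motivation, without claiming a formal guarantee.

At a single frequency, many families of covariances share the same barycenter. This suggests that averaging hides the subjects. However, the values of a spectrum at different frequencies are linked by the dynamics of the signal, and the barycenter is nonlinear. We therefore ask: *does the barycenter determine its sources, and from which filter size on?*

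**Recovering the terms of an average.** Work on Gaussian barycenters mostly concerns the forward problem: existence [2, 5], estimation [14] and computation [1]. The inverse problems we know of either recover the weights when the sources are known [8], or learn a dictionary from many barycenters [18]. In the privacy literature, records are classically reconstructed from many linear queries [10]. Here a single barycenter is observed and all the sources are unknown.

The closest results concern decompositions into sums, such as tensors or moments of Gaussian mixtures [3, 9, 16]. We borrow from this literature the observation that two decompositions of a generic point share a tangent space. Massarenti and Mella [16] deduce uniqueness from a rank condition with one more summand, and we use a rank condition with one more lag. Their criteria need an additive structure. The square root of the exact barycenter has one for a single channel, but the multichannel barycenter is only defined implicitly. We replace additivity by a shift-invariance argument, in the spirit of ESPRIT [17]. To our knowledge, no identifiability result was available for the sources of a spectral Wasserstein barycenter.

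**Contributions.** The results are summarized in Table 1.

- We prove that the barycenter determines all the sources above a filter size threshold, and none of them below it. The two bounds differ by less than $3n_d$ and do not depend on the number of channels.
- We show that the recovery is stable and applies to Welch estimates. With enough zero-padding, it needs no model for the signals.
- We show that its sensitivity to errors is exponential in the number of domains.

**Paper outline.** Section 2 recalls the barycenter and introduces the source models. Section 3 gives the identifiability theorem and its temporal and spatial cases. Section 4 treats estimated barycenters. All proofs are in the Supplementary Materials.

| Released statistic | No source determined | Finitely many candidates | All sources determined |
|---|---|---|---|
| Euclidean mean (moving-average sources) | every $f$ | never | never |
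| `SMA` barycenter | always | never | never |
| `TMA` barycenter (each channel) | $f<2n_d(q+1)-2$ | $f\ge2n_d(q+1)-2$ | $f\ge2n_d(q+2)-2$ |
| `STMA` barycenter (exact or one-step) | $f<n_d(2q+1)$ | $f\ge2n_d(q+1)-2$ | $f\ge2n_d(q+2)-2$ |

*Table 1: What each statistic reveals about $n_d\ge2$ generic sources of order $q\ge1$.*

**Notations.** There are $n_c$ channels and $n_d$ source domains. $\mathcal S_n$ and $\mathcal H_n$ are the real symmetric and the Hermitian $n\times n$ matrices. The superscripts $+$ and $++$ mean positive semidefinite and positive definite. We write $\|\cdot\|$ for the operator norm, and for its maximum over the entries of a tuple or over frequencies. The differential of $F$ at $\theta$ is $dF_\theta$. Throughout, $x=\cos\omega$ and $\omega_j=2\pi j/f$.

## 2 Wasserstein barycenter of stationary signals

In this section, we first collect the properties of the barycenter that we need. We then describe the sources and the statistic released by `STMA`.

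### 2.1 Barycenter between Gaussian distributions

For $P=(P_1,\dots,P_{n_d})\in(\mathcal H_{n_c}^{++})^{n_d}$, let

$$\Psi(X,P)=\frac1{n_d}\sum_{k=1}^{n_d}\big(X^{1/2}P_kX^{1/2}\big)^{1/2}.$$

The *exact barycenter* is the unique positive definite solution of $X=\Psi(X,P)$ [2, 5]. The *one-step barycenter*, used in the experiments of [12], is $\Psi(\frac1{n_d}\sum_kP_k,P)$. We write $\operatorname{Bar}(P)$ for either one. Unless stated otherwise, every result holds for both.

**Lemma 1 (Properties of the barycenter).**

(a) *$\operatorname{Bar}$ is real-analytic, semialgebraic, homogeneous of degree one and symmetric in its arguments. It commutes with complex conjugation.*

(b) *At a scalar tuple $P_k=p_kI$, its differential is*
$$E\mapsto\gamma\sum_k\Big(p_k^{-1/2}+\beta\,\frac{\sum_l\sqrt{p_l}}{\sum_lp_l}\Big)E_k .$$
*Here $\gamma>0$ depends on $p$ but not on $k$, with $\beta=0$ for the exact barycenter and $\beta=1$ for the one-step barycenter.*

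(c) *If $P_k$ is fixed and all other arguments tend to $0$, then $\operatorname{Bar}(P)\to c_0P_k$, where $c_0>0$ depends neither on $k$ nor on $P_k$.*

(d) *Let $\delta(P)$ be the derivative of $\operatorname{tr}\operatorname{Bar}$ at $P$ in the direction $(I,\dots,I)$. Then*
$$\operatorname{tr}P_k\le n_d^2\operatorname{tr}\operatorname{Bar}(P),\qquad \|P_k^{-1}\|\le4n_d^2\,\delta(P)^2\,\|\operatorname{Bar}(P)^{-1}\|.$$

### 2.2 Moving-average and autoregressive sources

Let $\mathcal V_q$ be the real vector space of functions

$$B(\omega)=\sum_{|\ell|\le q}R_\ell\,e^{-i\ell\omega},\qquad R_\ell\in\mathbb R^{n_c\times n_c},\quad R_{-\ell}=R_\ell^\top .$$

**Assumption 2.** *We have $n_c\ge1$, $n_d\ge2$ and $q\ge1$. For a fixed sign $\tau\in\{1,-1\}$, the source cross-PSDs are $P_k(\omega)=B_k(\omega)^\tau$, where $B_k\in\mathcal V_q$ is positive definite at every frequency.*

The case $\tau=1$ describes vector moving averages of order $q$, and the case $\tau=-1$ describes vector autoregressions of order $q$. The families $\theta=(B_1,\dots,B_{n_d})$ form an open convex semialgebraic cone $\Theta\subset\mathcal V_q^{n_d}$ of dimension

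$$D=\tfrac12\,n_d\big((2q+1)n_c^2+n_c\big).$$

The barycenter of stationary signals is computed frequency by frequency [12]. Hence `STMA` with filter size $f$ releases

$$\Phi(\theta)=\big(G(\theta(\omega_j))\big)_{j=0}^{f-1},\qquad\text{where}\quad G(B_1,\dots,B_{n_d})=\operatorname{Bar}(B_1^\tau,\dots,B_{n_d}^\tau).$$

A property holds for *generic* $\theta$ if it holds outside a semialgebraic set of dimension less than $D$. It then holds almost surely whenever $\theta$ is drawn from a density.

## 3 Spatio-temporal identifiability of the sources

This section first states the threshold and then presents the three steps of its proof. It ends with the purely temporal and purely spatial cases.

### 3.1 Filter size threshold

**Theorem 3 (`STMA` identifiability).** *Under Assumption 2, the following hold for generic $\theta\in\Theta$.*

(i) *If $f<n_d(2q+1)$, no source is determined. For each $k$, there are families $\theta'$ arbitrarily close to $\theta$ with $\Phi(\theta')=\Phi(\theta)$ and $B_k'\ne B_k$.*

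(ii) *If $f\ge2n_d(q+1)-2$, only finitely many $\theta'\in\Theta$ satisfy $\Phi(\theta')=\Phi(\theta)$. No model with the same number of channels and fewer parameters, obtained by changing $n_d$, $q$ or $\tau$, produces $\Phi(\theta)$.*

(iii) *If $f\ge2n_d(q+2)-2$, every $\theta'\in\Theta$ with $\Phi(\theta')=\Phi(\theta)$ is a permutation of $\theta$.*

The uniqueness in (iii) is global, and the competitor $\theta'$ need not be generic. For instance, the value $f=256$ chosen in [12] for sleep staging determines ten sources of order ten, with any number of channels. The proof does not use the regular spacing of the grid. Any $n_d(q+2)$ distinct frequencies in $[0,\pi]$ suffice, even within a narrow band.

Genericity cannot be dropped. If all the cross-PSDs are diagonal, permuting the sources separately in each channel leaves the barycenter unchanged. Nonlinearity is also essential. The Euclidean mean of moving-average spectra is unchanged when a small element of $\mathcal V_q$ is moved from one source to another, whatever $f$ is.

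### 3.2 Symmetries of the barycenter

The differential of $\Phi$ acts frequency by frequency. It therefore extends to perturbations $u\in\mathcal V_r^{n_d}$ of any order $r$:

$$J_\theta u=\big(dG_{\theta(\omega_j)}\,u(\omega_j)\big)_{j=0}^{f-1}.$$

The first step is a rank computation.

**Proposition 4 (Rank of the differential).** *Let $r\ge1$ and $f\ge2n_d(r+1)-2$. Then $J_\theta$ is injective on $\mathcal V_r^{n_d}$ for generic $\theta\in\Theta$.*

With $r=q$, this gives local uniqueness. Global uniqueness comes from $r=q+1$. The extra lag forces any rule that produces a competing family to respond affinely when constant matrices are added to the $B_k$.

**Proposition 5 (Ambiguities are affine).** *Let $U\subset\Theta$ be open, and let $\sigma:U\to\Theta$ be analytic with $\Phi\circ\sigma=\Phi$. Assume that $J_\theta$ and $J_{\sigma(\theta)}$ are injective on $\mathcal V_{q+1}^{n_d}$ for all $\theta\in U$. Then, for each $\theta\in U$, there is an invertible linear map $\Lambda$ of $\mathcal S_{n_c}^{n_d}$ such that*
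$$\sigma(\theta+S)=\sigma(\theta)+\Lambda S\qquad\text{for all small }S\in\mathcal S_{n_c}^{n_d}.$$

This reduces the problem to a single frequency. There the boundary of the positive cone can be detected from the singularities of the barycenter, which leaves only permutations.

**Proposition 6 (Affine symmetries).** *Let $B,B'\in(\mathcal H_{n_c}^{++})^{n_d}$, and let $\Lambda$ be an invertible linear map of $\mathcal S_{n_c}^{n_d}$. Assume that $G(B+S)=G(B'+\Lambda S)$ for all small $S\in\mathcal S_{n_c}^{n_d}$. Then $\Lambda$ is a permutation of the $n_d$ blocks, and the same permutation sends $B$ to $B'$.*

### 3.3 Special cases: temporal and spatial barycenters

#### 3.3.1 Pure temporal barycenter

In each channel, `TMA` releases $\bar p=(\frac1{n_d}\sum_k\sqrt{p_k})^2$. Theorem 3 applies with $n_c=1$, and the proof of (i) then covers every $f<2n_d(q+1)-2$. The transition to finitely many candidates is thus located exactly. Above the threshold of (iii), `TMA` reveals the list of source PSDs in each channel. Unlike `STMA`, it does not reveal which of them belong to the same subject.

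When $\bar p$ is known on a whole band, the exceptions can be described completely, for ARMA sources of any orders. We call a PSD *rational* if it is a rational function of $x$ that is finite and positive on $[-1,1]$. The next result follows from the classical independence of square roots, which goes back to [4].

**Proposition 7 (Temporal identifiability).** *Let $p_1,\dots,p_{n_d}$ be rational PSDs. Up to order, they are the only family of at most $n_d$ rational PSDs with barycenter $\bar p$ if and only if no ratio $p_k/p_l$ with $k\ne l$ is a square in $\mathbb C(x)$.*

For example, let $p_k=c_k^2(1+a_kx)$ with $c_k>0$ and distinct $a_k\in(-1,1)$. The coefficient of $x^m$ in $\sqrt{\bar p}$ is $\frac1{n_d}\binom{1/2}{m}\sum_kc_ka_k^m$. Prony's method then recovers all the sources from the first $2n_d$ coefficients.

#### 3.3.2 Pure spatial barycenter

`SMA` releases one matrix $X$. For any positive definite matrices $T_k$ with mean $I$, the covariances $T_kXT_k$ have exact barycenter $X$. No source is determined, so the recovery in Theorem 3 is a consequence of the temporal structure.

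## 4 Recovery from an estimated barycenter

In practice, the barycenter is computed from estimated spectra. We first show that the recovery is stable, then apply this to the Welch estimator, and finally study the stability constant.

### 4.1 Stability bound

Let $\operatorname{dist}(\theta',\theta)$ be the minimum of $\|\theta'-\pi\theta\|$ over the permutations $\pi$ of the sources.

**Theorem 8 (`STMA` stability bound).** *Let $f\ge2n_d(q+2)-2$. For generic $\theta$, there are $K,\varepsilon_0>0$ such that every $\theta'\in\Theta$ with $\|\Phi(\theta')-\Phi(\theta)\|\le\varepsilon_0$ satisfies*
$$\operatorname{dist}(\theta',\theta)\le K\,\|\Phi(\theta')-\Phi(\theta)\|.$$

### 4.2 Welch estimation

Given a signal $y$, a unit-norm window $w$ and a set $\mathcal T$ of starting times, the Welch estimator [19] is

$$\widehat P(\omega)=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\widehat y_t(\omega)\,\widehat y_t(\omega)^{\mathsf H},\qquad \widehat y_t(\omega)=\sum_{s\ge0}w_s\,y_{t+s}\,e^{-is\omega}.$$

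Let $W$ be the map that multiplies the coefficients of lag $\ell$ by $\rho_\ell=\sum_sw_sw_{s+\ell}$. We first take a window of length $f$, as in [12].

**Corollary 9 (Recovery rate).** *Let $f\ge2n_d(q+2)-2$. Let the sources be stationary Gaussian moving averages with generic parameter $\theta$, each observed over $n_\ell$ samples. Let $\widehat\Phi$ be the barycenter of their Welch estimates at the frequencies $\omega_j$. Assume a fixed hop and a window of length $f$ with $\rho_0,\dots,\rho_q\ne0$. If $\widehat\theta\in\Theta$ minimizes $\|\Phi(\cdot)-\widehat\Phi\|$ to within $1/n_\ell$, then*
$$\operatorname{dist}(W^{-1}\widehat\theta,\theta)=\mathcal O_{\mathbb P}(n_\ell^{-1/2}).$$

The Hann window satisfies the assumption. An observer who sees only the barycenter thus estimates every source at the parametric rate.

The Welch estimate is itself a moving-average spectrum. If it is evaluated on a grid much finer than the window requires, no assumption of stationarity or Gaussianity is needed.

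**Corollary 10 (Zero-padding).** *Let the source recordings have any joint density. Use a positive window of length $q+1$, and assume that $\mathcal T$ contains $n_c$ times that are pairwise more than $2q$ apart. If $f\ge2n_d(q+2)-2$, then almost surely the barycenter at the frequencies $\omega_j$ determines the Welch estimates of all the sources, up to order.*

### 4.3 Dependence on the number of domains

The previous results hold for any number of sources, provided $f$ is large enough. The next theorem shows how much precision a large cohort requires.

**Theorem 11 (Exponential sensitivity).**

(i) *Let $\kappa^{-1}I\preceq B_k(\omega)\preceq\kappa I$ for all $k$ and $\omega$. There are $c,C,\eta_0>0$, depending only on $n_c$ and $\kappa$, such that for every $\eta\in(0,\eta_0]$ some $u\in\mathcal V_q^{n_d}$ with $\|u\|=\eta$ satisfies, for all $f$,*
$$\|\Phi(\theta+u)-\Phi(\theta-u)\|\le C\,q\,\eta\,e^{-cn_d}.$$
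*In particular, the constant of Theorem 8 satisfies $K\ge e^{cn_d}/(Cq)$.*

(ii) *Consider the exact barycenter with $f\ge4n_d(q+2)$. There is a nonempty open set of families, with $\kappa=2$, whose generic members satisfy Theorem 8 with $K\le e^{C'n_d}$. The constant $C'$ depends only on $n_c$ and $q$.*

Thus, for fixed $n_c$, $q$ and $\kappa$, recovering all the sources to a fixed small accuracy from a barycenter known to precision $\varepsilon$ can be guaranteed only if $n_d=\mathcal O(\log(1/\varepsilon))$.

## 5 Conclusions

We showed that the barycenter released by `STMA` determines each generic source once the filter size exceeds about $2qn_d$, for any number of channels. The recovery is stable, with a sensitivity that grows exponentially with the number of domains. Small cohorts aligned with long filters are therefore the most exposed, and the differentially private covariances suggested in [12] are most relevant for them.

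These results concern identifiability. We give no efficient algorithm for the multichannel case and report no attack on real recordings. Uniqueness for the $3n_d-2$ intermediate filter sizes remains open, as does the case of multichannel ARMA sources.

## 6 Supplementary Materials

We write $N=n_d$ and $n=n_c$. We use the Tarski–Seidenberg theorem and the following standard facts about semialgebraic sets and maps [6, 7].

- **(F1)** A subset of $\mathbb R^D$ with empty interior has dimension less than $D$. A discrete set is finite.
- **(F2)** A map does not increase dimension, and it preserves dimension if its fibers are finite.
- **(F3)** A nonempty set $A$ satisfies $\dim(\overline A\setminus A)<\dim A$.
- **(F4)** A family of nonempty sets has a semialgebraic selection. A map defined on an open set is analytic on a dense open subset.

### 6.1 Proof of Lemma 1: properties of the barycenter

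For $X,Q\succ0$, let $T(X,Q)=X^{-1/2}(X^{1/2}QX^{1/2})^{1/2}X^{-1/2}$. This is the positive definite solution of $TXT=Q$. Differentiating gives $\dot Q=\dot TXT+TX\dot T+T\dot XT$, and hence

$$\operatorname{tr}(T^{-1}\dot Q)=2\operatorname{tr}(X\dot T)+\operatorname{tr}(T\dot X).\tag{1}$$

If $\dot Q=0$ and $\dot X\ne0$, then $\dot X=-T^{-1}\dot TX-X\dot TT^{-1}$. So $\dot T\ne0$ and

$$\operatorname{tr}(\dot X\dot T)=-2\operatorname{tr}(T^{-1}\dot TX\dot T)<0.\tag{2}$$

In the exact case, let $X=\operatorname{Bar}(P)$. In the one-step case, let $X=\frac1N\sum_kP_k$. In both cases, put $T_k=T(X,P_k)$. The exact barycenter is characterized by $\frac1N\sum_kT_k=I$.

**(a)** By (2), the derivative of this last equation in $X$ is invertible. The implicit function theorem gives analyticity. The one-step barycenter is analytic by its formula. Both graphs are projections of sets defined by polynomial equations and positivity conditions, so they are semialgebraic. The remaining properties follow from the definitions and uniqueness.

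**(b)** By linearity, it suffices to perturb one argument. All the matrices then commute, so the scalar formulas apply to each eigenvalue. These formulas are $(\frac1N\sum\sqrt{p_l})^2$ and $(\frac1N\sum p_l)^{1/2}\,\frac1N\sum\sqrt{p_l}$. Differentiating them gives the claim. In the exact case, $\gamma=N^{-2}\sum_l\sqrt{p_l}$.

**(c)** In the exact case, put $Y_l=T_lX^{1/2}$. Then $Y_lY_l^{\mathsf H}=P_l$ and $X=N^{-2}(\sum Y_l)(\sum Y_l)^{\mathsf H}$, so $X\to N^{-2}P_k$. In the one-step case, the formula gives the limit $N^{-3/2}P_k$.

**(d)** In the exact case, $T_k\preceq NI$ gives $\operatorname{tr}P_k\le N^2\operatorname{tr}X$. Averaging (1) and using $\sum\dot T_k=0$ gives $\delta(P)=\frac1N\sum\operatorname{tr}T_k^{-1}$.

In the one-step case, $X\succeq P_k/N$ gives

$$\operatorname{tr}\operatorname{Bar}(P)\ge\tfrac1N\operatorname{tr}\big(P_k^{1/2}XP_k^{1/2}\big)^{1/2}\ge N^{-3/2}\operatorname{tr}P_k .$$

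Since $\operatorname{tr}\operatorname{Bar}(P)=\frac1N\sum\operatorname{tr}(T_kX)$, equation (1) gives $\delta(P)=\frac1{2N}\sum\operatorname{tr}(T_k^{-1}+T_k)$. Operator concavity of the square root gives $\operatorname{Bar}(P)\preceq X$.

In both cases, therefore, $\|T_k^{-1}\|\le2N\delta(P)$ and $\|X^{-1}\|\le\|\operatorname{Bar}(P)^{-1}\|$. We conclude with $P_k^{-1}=T_k^{-1}X^{-1}T_k^{-1}$. ∎

### 6.2 Proof of Proposition 4: rank of the differential

The Gram determinant of $J_\theta$ on $\mathcal V_r^N$ is analytic and semialgebraic on the connected set $\Theta$. By (F1), it suffices to find one $\theta$ where it is nonzero.

By Lemma 1(b), the differential of $G$ at a scalar tuple $(b_kI)_k$ has the form $E\mapsto\sum_kv_k(b)E_k$, with real coefficients. We take $B_k=b_k(x)I$, where $b_k(x)=\lambda_k(a_k-x)$, $\lambda_k>0$ and $a_k>1$.

**Claim.** *Let $s\ge0$ and $M=N(s+1)$, and let $x_1,\dots,x_M\in[-1,1]$ be distinct. For $(\lambda,a)$ in a dense open set, the $M$ vectors*
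$$\big(x_j^m\,v_k(b(x_j))\big)_{j=1}^M,\qquad 0\le m\le s,\quad1\le k\le N,$$
*are linearly independent.*

By analyticity, one choice of $(\lambda,a)$ suffices. Put $\nu=\tau/2-1$ and $p_k=b_k^\tau$. Up to nonzero factors that depend only on $j$ or only on $k$, the coefficient $v_k$ equals

$$(a_k-x_j)^\nu\Big(1+\beta\sqrt{p_k}\,\frac{\sum_l\sqrt{p_l}}{\sum_lp_l}\Big).$$

Let $\lambda_1=1$, and let $\lambda_k^\tau\to0$ for $k\ge2$. The bracket tends to $1+\beta$ for $k=1$ and to $1$ otherwise. It is therefore enough to treat the vectors $(x_j^m(a_k-x_j)^\nu)_j$.

Consider the curve $\chi(a)=((a-x_j)^{\nu+s})_j\in\mathbb R^M$. Since $\nu$ is not an integer, the vectors of index $k$ span the same space as $\chi(a_k),\dots,\chi^{(s)}(a_k)$. For the same reason, $\det(\chi(a),\dots,\chi^{(M-1)}(a))$ is a nonzero multiple of the Vandermonde determinant of the numbers $(a-x_j)^{-1}$, and so does not vanish.

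For distinct $a_k$, form the list of nodes $a_1,\dots,a_N$, each repeated $s+1$ times. The span of our vectors contains the divided difference of $\chi$ on the first $m+1$ nodes, for each $m<M$. As all the $a_k$ tend to a common value $a>1$, these divided differences tend to the basis $\chi^{(m)}(a)/m!$. This proves the claim.

Now let $J_\theta u=0$. Write $u_k=S_k(x)+i\sin\omega\,A_k(x)$, where $S_k$ and $A_k$ are real matrix polynomials of degrees at most $r$ and $r-1$. The grid gives $\lfloor f/2\rfloor+1\ge N(r+1)$ distinct values of $x$. At least $N(r+1)-2\ge Nr$ of them have $\sin\omega\ne0$. Choose $(\lambda,a)$ so that the claim holds with $s=r$ on $N(r+1)$ points of the first set, and with $s=r-1$ on $Nr$ points of the second. Applying it to the real and imaginary parts of each entry gives $S_k=A_k=0$. ∎

### 6.3 Proof of Proposition 5: ambiguities are affine

Differentiating $\Phi\circ\sigma=\Phi$ gives

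$$J_{\sigma(\theta)}\,d\sigma_\theta(u)=J_\theta u,\qquad u\in\mathcal V_q^N .$$

In particular, $d\sigma_\theta$ is injective. Multiplication by $x=\cos\omega$ raises the order of a nonzero element by exactly one. It also commutes with $J_\theta$ and $J_{\sigma(\theta)}$, because they act frequency by frequency. Hence, for $u\in\mathcal V_{q-1}^N$,

$$J_{\sigma(\theta)}\big(d\sigma_\theta(xu)-x\,d\sigma_\theta(u)\big)=J_\theta(xu)-x\,J_\theta u=0 .$$

The argument on the left lies in $\mathcal V_{q+1}^N$, where $J_{\sigma(\theta)}$ is injective. Therefore

$$d\sigma_\theta(xu)=x\,d\sigma_\theta(u),\qquad u\in\mathcal V_{q-1}^N,\quad\theta\in U.\tag{3}$$

Let $S\in\mathcal V_0^N=\mathcal S_n^N$. Iterating (3) gives $x^q\,d\sigma_\theta(S)=d\sigma_\theta(x^qS)\in\mathcal V_q^N$. It follows that

$$d\sigma_\theta(S)\in\mathcal V_0^N,\qquad\theta\in U.\tag{4}$$

Now take $S,S'\in\mathcal V_0^N$. Differentiating (3), with $u=S'$, in the direction $S$ gives

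$$d^2\sigma_\theta(S,xS')=x\,d^2\sigma_\theta(S,S').$$

Differentiating (4) in the direction $xS'$ shows that the left side has order zero. This forces $d^2\sigma_\theta(S,S')=0$ throughout $U$. So $S\mapsto\sigma(\theta+S)$ is affine near $0$. Its linear part $\Lambda$ is injective and maps $\mathcal S_n^N$ to itself by (4), so it is invertible. ∎

### 6.4 Proof of Proposition 6: affine symmetries

**The two domains coincide.** Let $\Omega$ and $\Omega'$ be the sets of $S\in\mathcal S_n^N$ for which all the blocks of $B+S$, respectively of $B'+\Lambda S$, are positive definite. Both sets are open and convex, and both contain $0$. By analyticity,

$$G(B+S)=G(B'+\Lambda S),\qquad S\in\Omega\cap\Omega'.\tag{5}$$

Suppose that $\Omega\not\subset\Omega'$. Then some $S_*\in\Omega\cap\partial\Omega'$ is a limit of points $S\in\Omega\cap\Omega'$. The left side of (5) is analytic near $S_*$. So the right side tends to a positive definite matrix, and its derivative in the direction $\Lambda^{-1}(I,\dots,I)$ stays bounded. Meanwhile, some block of $B'+\Lambda S$ tends to a singular matrix. This contradicts the first inequality of Lemma 1(d) if $\tau=-1$, and the second if $\tau=1$. Exchanging the roles of the two sides gives $\Omega=\Omega'$.

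**The map $\Lambda$ permutes the blocks.** The set of $S$ such that $tS\in\Omega$ for all $t>0$ is the cone $(\mathcal S_n^+)^N$. The corresponding set for $\Omega'$ is the preimage of this cone under $\Lambda$. Hence $\Lambda$ maps the cone onto itself, and permutes its extreme rays.

These rays are generated by a rank-one matrix placed in a single block. They form $N$ connected components, each a real projective space, and each component spans its block. Thus $\Lambda$ maps block $k$ onto some block $\pi(k)$ through a linear map $\Lambda_k$, where $\pi$ is a permutation.

**Each $\Lambda_k$ is the identity.** Let $S\in(\mathcal S_n^{++})^N$ and $t>0$. Applying (5) to $S/t$ and using homogeneity gives

$$G(S+tB)=G(\Lambda S+tB').\tag{6}$$

As $t\to0$, we get $G(S)=G(\Lambda S)$. Multiply every block of $S$ except the $k$-th by $\epsilon^\tau$, and let $\epsilon\to0$. Lemma 1(c) gives $S_k^\tau=(\Lambda_kS_k)^\tau$, so $\Lambda_k$ is the identity.

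**The base points agree.** After relabeling $B'$, we may assume that $\Lambda$ is the identity. Differentiate (6) at $t=0$, with $S=(b_kI)_k$. This gives $\sum_kv_k(b)(B_k-B_k')=0$ for every positive vector $b$. By the claim of Section 6.2 with $s=0$, the vectors $v(b)$ span $\mathbb R^N$. Hence $B'=B$. ∎

### 6.5 Proof of Theorem 3: `STMA` identifiability

**(i)** The values of the barycenter at $\omega$ and $-\omega$ are conjugate. So $\Phi$ takes its values in a real space of dimension $(fn^2+n)/2$ for odd $f$, and $(fn^2+2n)/2$ for even $f$. This is less than $D$ if $f<N(2q+1)$. When $n=1$, it is less than $D$ as soon as $f<2N(q+1)-2$.

Let $r_0<D$ be the maximal rank of $d\Phi_\theta$, and let $r_k$ be the maximal rank of $u\mapsto(d\Phi_\theta u,u_k)$. By analyticity, all these ranks are attained at generic $\theta$. By symmetry, $r_1=\dots=r_N$. If this common value were $r_0$, every $u\in\ker d\Phi_\theta$ would have $u_k=0$ for all $k$, which contradicts $r_0<D$. So, for each $k$, the kernel contains some $u$ with $u_k\ne0$. By the constant rank theorem, $u$ is tangent to a curve through $\theta$ on which $\Phi$ is constant.

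**(ii)** Let $r=q$, and let $\Theta_0$ be the open set where $J_\theta$ is injective on $\mathcal V_r^N$. Its complement has dimension less than $D$ by Proposition 4. On $\Theta_0$, the map $\Phi$ is an immersion, so its fibers there are discrete, and hence finite by (F1).

Let $Z$ be the union of $\Phi(\Theta\setminus\Theta_0)$ and of the images of the finitely many models with fewer than $D$ parameters. By (F2), both $Z$ and $\Phi^{-1}(Z)$ have dimension less than $D$. If $\Phi(\theta)\notin Z$, no smaller model produces $\Phi(\theta)$. Moreover, the whole fiber of $\theta$ lies in $\Theta_0$ and is finite.

**(iii)** Define $\Theta_0$ and $Z$ in the same way with $r=q+1$. Let $A$ be the set of $\theta\notin\Phi^{-1}(Z)$ whose fiber contains a family that is not a permutation of $\theta$. This set is semialgebraic. By (F1), it suffices to show that its interior is empty.

Otherwise, (F4) gives a ball $U\subset A$ and an analytic map $\sigma:U\to\Theta$ with $\Phi\circ\sigma=\Phi$, such that $\sigma(\theta)$ is never a permutation of $\theta$. By the definition of $Z$, both $\theta$ and $\sigma(\theta)$ lie in $\Theta_0$.

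Fix $\theta\in U$ and put $\theta'=\sigma(\theta)$. Proposition 5 gives one map $\Lambda$ such that, for every $j$ and all small $S$,

$$G\big(\theta(\omega_j)+S\big)=G\big(\theta'(\omega_j)+\Lambda S\big).$$

By Proposition 6, $\Lambda$ is a permutation $\pi$ of the blocks, and $\theta'(\omega_j)=\pi\theta(\omega_j)$ for every $j$. Since $f\ge2q+1$, elements of $\mathcal V_q$ that agree on the grid are equal. Thus $\theta'=\pi\theta$, which is a contradiction. ∎

### 6.6 Proof of Proposition 7: temporal identifiability

Suppose that $\frac1N\sum_k\sqrt{p_k}=\frac1{N'}\sum_l\sqrt{p_l'}$ on an interval, with $N'\le N$. These square roots generate a Galois extension of $\mathbb C(x)$. The Galois group multiplies each of them by a sign character. Two of them have the same character exactly when their ratio is rational.

Assume that no ratio $p_k/p_l$ is a square. Then the $\sqrt{p_k}$ have $N$ distinct characters. Eigenspaces of distinct characters are linearly independent, so each of these characters also occurs on the right side. This forces $N'=N$, with one term per character, and the corresponding terms are equal.

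Conversely, suppose that $p_1=g^2p_2$ with $g$ rational. We may take $g$ positive on $[-1,1]$. For $t\in(0,1)$, replacing $(p_1,p_2)$ by $((g+t)^2p_2,(1-t)^2p_2)$ preserves the barycenter. This gives infinitely many families. ∎

### 6.7 Proof of Theorem 8: `STMA` stability bound

Identify $\mathbb R^D$ with its open unit ball through $\theta\mapsto\theta/(1+|\theta|)$, and let $\Gamma$ be the graph of $\Phi$. Let $Z'$ be the projection of $\overline\Gamma\setminus\Gamma$ to the space of barycenters. By (F2) and (F3), $\dim Z'<D$. As in Section 6.5, a generic $\theta$ then satisfies $\Phi(\theta)\notin Z'$.

Take such a $\theta$ that also satisfies Theorem 3(iii) and has $d\Phi_\theta$ injective. Suppose that $\Phi(\theta_m)\to\Phi(\theta)$. Every limit point of the bounded sequence $(\theta_m,\Phi(\theta_m))$ lies in $\Gamma$, so its first component is a permutation of $\theta$. Hence $\operatorname{dist}(\theta_m,\theta)\to0$.

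For small $\varepsilon_0$, we may therefore assume, after relabeling, that $\theta'$ is as close to $\theta$ as we wish. Let $s_\theta=\min_{\|u\|=1}\|d\Phi_\theta u\|>0$. Taylor's formula gives the bound with $K=2/s_\theta$. ∎

### 6.8 Proof of Corollary 9: recovery rate

The mean of the $k$-th Welch estimate is $WB_k$. It is an average of values of $B_k$ with nonnegative weights, so $W\theta\in\Theta$. Since $W$ is an invertible linear map of $\mathcal V_q^N$, Theorem 8 applies at $W\theta$ for generic $\theta$.

Each estimate averages a number of terms proportional to $n_\ell$. These terms have finite variance and a finite range of dependence. Its fluctuation is thus $\mathcal O_{\mathbb P}(n_\ell^{-1/2})$. Since $\operatorname{Bar}$ is smooth, the same bound holds for $\|\widehat\Phi-\Phi(W\theta)\|$. Finally,

$$\|\Phi(\widehat\theta)-\Phi(W\theta)\|\le2\|\widehat\Phi-\Phi(W\theta)\|+1/n_\ell ,$$

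and Theorem 8 concludes the proof. ∎

### 6.9 Proof of Corollary 10: zero-padding

The Welch estimate is a positive semidefinite element of $\mathcal V_q$. Its coefficients are $R_\ell=\sum_t\gamma_{t,\ell}\,y_{t+\ell}y_t^\top$, where $\gamma_{t,\ell}>0$ for $t\in\mathcal T$ and $0\le\ell\le q$.

Let $t_1,\dots,t_n\in\mathcal T$ be more than $2q$ apart. Consider the signal equal to the basis vector $e_a$ at time $t_a$, for each $a$, and to zero elsewhere. Perturb $y_{t_a+\ell}$ in the direction $e_b$. To first order, this changes only $R_{\pm\ell}$. The change in $R_\ell$ is a positive multiple of $e_be_a^\top$, symmetrized if $\ell=0$. These changes span $\mathcal V_q$.

The polynomial map from the $N$ recordings to $\mathcal V_q^N$ is thus a submersion at one point, and hence almost everywhere. So the family of estimates has a density. It lies in the closure of the convex set $\Theta$, whose boundary has measure zero. Theorem 3(iii) therefore applies almost surely, with $\tau=1$. ∎

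### 6.10 Proof of Theorem 11: exponential sensitivity

#### 6.10.1 Lower bound on the stability constant

Let $\mathcal K=\{Q\in\mathcal H_n:\kappa^{-1}I\preceq Q\preceq\kappa I\}$. We first show that $G$ extends holomorphically to a ball of radius $r_*$ around each point of $\mathcal K^N$, where it is bounded by $C_*$. Both constants depend only on $n$ and $\kappa$.

Inversion preserves $\mathcal K$ and is holomorphic near it, so it suffices to treat $\operatorname{Bar}$. For the one-step barycenter, the claim follows from its formula and the holomorphic square root.

The exact barycenter $X_0$ of $P\in\mathcal K^N$ satisfies $\kappa^{-1/2}X_0^{1/2}\preceq X_0\preceq\kappa^{1/2}X_0^{1/2}$, so $X_0\in\mathcal K$. The map $T$ is holomorphic, with bounded first and second derivatives, on a fixed neighborhood of $\mathcal K\times\mathcal K$. By (2) and compactness, the operator $L=-\frac1N\sum_k\partial_XT(X_0,P_k)$ has an inverse bounded in terms of $n$ and $\kappa$ only. Hence, for all complex tuples $Q$ within a fixed distance of $P$, the map

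$$X\mapsto X+L^{-1}\Big(\frac1N\sum_kT(X,Q_k)-I\Big)$$

is a contraction of a ball of fixed radius around $X_0$. Its fixed point is the required extension.

For $\|u\|=\eta$, let $\Delta_u(\omega)=G((\theta+u)(\omega))-G((\theta-u)(\omega))$. Bernstein's inequality gives, for real $\omega$ and complex $|\zeta|\le c/q$,

$$\|\theta(\omega+\zeta)-\theta(\omega)\|\le\kappa(e^c-1),\qquad\|u(\omega+\zeta)\|\le e^c\eta .$$

Choose $c$ and $\eta_0<1/\kappa$ so that both bounds are at most $r_*/4$. Then $\Delta_u$ extends holomorphically to the strip $|\operatorname{Im}\omega|<c/q$. By Cauchy's estimate, it is bounded there by a constant times $\eta$. Its Fourier coefficient of lag $\ell$ is therefore $\mathcal O(\eta e^{-c|\ell|/q})$.

The truncation of $\Delta_u$ to the lags $|\ell|\le Nq$ is a continuous odd function of $u$, with values in $\mathcal V_{Nq}$. Since $N\ge2$, we have $\dim\mathcal V_{Nq}<D$. By the Borsuk–Ulam theorem, this truncation vanishes for some $u$ with $\|u\|=\eta$. Summing the remaining coefficients gives $\|\Delta_u\|\le Cq\eta e^{-cN}$.

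Letting $\eta\to0$ gives $s_\theta\le Cqe^{-cN}$. Generic sources are distinct, so Theorem 8 requires $K\ge1/s_\theta$. This proves (i).

#### 6.10.2 Upper bound on the stability constant

Here $C$ denotes constants that depend only on $q$. Put $s=q+1$, $M=N(s+1)$ and $\nu=\tau/2-1$, so that $f\ge4M$. Take $B_k=(1-\alpha_kx)I$ with $\alpha_k=\alpha(1+k/N)$, where $\alpha\le1/24$ is chosen below.

Consider the real part of an entry of $d\Phi_\theta u$, or its imaginary part multiplied by $\sin\omega$. By Lemma 1(b), up to a factor of order $1/N$, it consists of the grid values of a function

$$h(x)=\sum_{k=1}^Ng_k(x)(1-\alpha_kx)^\nu,\qquad\deg g_k\le s .$$

Normalize the largest coefficient of the polynomials $g_k$ to have modulus one, and let $\epsilon=\max_j|h(\cos\omega_j)|$. We show that $\epsilon\ge e^{-CN}$.

**Taylor coefficients of $h$.** Bounding $h(\cos\omega)$ on $|e^{i\omega}|=1/(4\alpha)$ shows that its Fourier coefficients satisfy $|h_\ell|\le CN(4\alpha)^{|\ell|-s}$. The discrete Fourier coefficients $\sum_mh_{\ell+mf}$ have modulus at most $\epsilon$. Hence

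$$|h_\ell|\le\epsilon+CN(4\alpha)^{2M-s},\qquad|\ell|\le2M .$$

The Chebyshev polynomial of degree $\ell$ is bounded by $3^\ell$ on the unit disc. So $h$ is bounded there by $C^M(\epsilon+\alpha^{2M-s})$, and the same bound holds for its Taylor coefficients at $0$.

**Interpolation.** We can write $h(x)=\mu\big(b\mapsto(1-bx)^{\nu+s}\big)$, where $\mu$ is a linear combination of derivatives of order at most $s$ at the points $\alpha_k$. This amounts to expanding $g_k$ in the basis $x^m(1-\alpha_kx)^{s-m}$, which is uniformly well conditioned. The largest coefficient of $\mu$ is therefore at least $1/C$.

The $m$-th Taylor coefficient of $h$ is $(-1)^m\binom{\nu+s}{m}\mu(b^m)$. These binomial coefficients never vanish and decay only polynomially in $m$. Thus $|\mu(b^m)|\le C^M(\epsilon+\alpha^{2M-s})$ for $m<M$.

Each coefficient of $\mu$ equals $\mu(H)$ for a Hermite basis polynomial $H$ of degree less than $M$. The nodes are $\alpha/N$ apart, and

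$$\prod_{l\ne k}|\alpha_k-\alpha_l|=\Big(\frac\alpha N\Big)^{N-1}(k-1)!\,(N-k)!\ge\Big(\frac\alpha{2e}\Big)^{N-1}.$$

Hermite's interpolation formula then bounds the coefficients of $H$ by $(C/\alpha)^M$. Altogether,

$$1\le(C/\alpha)^M\big(\epsilon+\alpha^{2M-s}\big).$$

Since $s\le M/2$, the second term contributes at most $(C\sqrt\alpha)^M$. This is at most $1/2$ for a small $\alpha$ that depends only on $q$. Hence $\epsilon\ge\frac12(\alpha/C)^M$.

Applying this bound to every entry gives $s_\theta\ge e^{-C''N}$, with $C''$ depending only on $n$ and $q$. By continuity, half of this bound holds on a neighborhood of $\theta$, which we may take to satisfy the spectral bounds with $\kappa=2$. At its generic points, Section 6.7 gives $K=2/s_\theta\le e^{C'N}$. ∎
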